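# Compressing Locally Private Mechanisms with Noisy Shared Randomness: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Shah et al. (2022) compress the best $\varepsilon$-locally differentially private (LDP) mean and frequency estimators to $O(\varepsilon)$ bits, with almost no loss of accuracy, when the user and the server hold identical random strings. We show that this fails if the strings are only $\rho$-correlated, and we find the number of bits needed to repair it. We fix $\varepsilon$ and $\rho\in(0,1)$, let the dimension $d$ grow, and consider non-interactive protocols that are unbiased or have $n\gg d^2$ users.

There is a sharp threshold at $(1-\rho^2)\log d$ bits per user. Above it, the uncompressed accuracy is attainable. At any rate below it, the optimal mean estimation error is asymptotically $1/\rho^2$ times that of PrivUnit, and the optimal frequency estimation error is between $1/\rho^2$ and $2/\rho^2$ times that of Subset Selection. For frequency estimation with sets of density $1/(e^\varepsilon+1)$, we determine the loss exactly. It is at least $(e^\varepsilon-2)/(8\varepsilon)$, however close $\rho$ is to $1$.

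## 1 Introduction

A server that collects statistics under $\varepsilon$-LDP learns little from each user, so each report ought to be short. Shah et al. (2022) established this at the level of leading constants. Their Modified Minimal Random Coding (MMRC) uses $O(\varepsilon)$ bits and nearly matches PrivUnit (Bhowmick et al., 2018) for mean estimation and Subset Selection (Ye and Barg, 2018) for frequency estimation.

The dimension disappears from the message length because the user only points at one entry of a random list that the server also holds. With no shared randomness, about $\log d$ bits are needed (Acharya and Sun, 2019; Chen et al., 2020).

Between these cases lies *imperfectly shared randomness*: both parties read the same random source, but a fraction of their bits differ. In ordinary communication problems, this noise has a dimension-free price, since a $k$-bit protocol can be replaced by one with $2^{O(k)}$ bits (Canonne et al., 2015). This suggests an improvement of the results of Shah et al.: *can a dimension-free number of bits preserve the optimal LDP accuracy when the shared randomness is slightly noisy?* We prove that it cannot.

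### 1.1 Our Contributions

Throughout, $\varepsilon>0$ and the correlation $\rho\in(0,1)$ are fixed and $d\to\infty$. The lower bounds cover all non-interactive protocols that are unbiased or satisfy $n/d^2\to\infty$, with any amount of noisy randomness. Our protocols are unbiased and work for every $n$.

The table gives the optimal squared error with $\beta\log d$ bits per user, divided by the optimal error with exact shared randomness. The constants $A\le2\varepsilon$ and $B=\sinh^2(\varepsilon/2)$ are defined in Section 2.3.

| Task | $0<\beta<1-\rho^2$ | $\beta>1-\rho^2$ |
|---|---|---|
| Mean estimation (Theorem 4.1) | $1/\rho^2$ | $1$ |
| Frequency estimation, one item (Theorem 5.1) | in $[1/\rho^2,\,2/\rho^2]$ | $1$ |
| Frequency estimation, sets of density $1/(e^\varepsilon+1)$ (Theorem 5.2) | $B/(\rho^2A)$ | $1$ |

The upper bounds in the middle column are approached with a number of bits independent of $d$. For means and sets, further bits are therefore useless until the threshold is reached.

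The loss for sets remains exponential in $\varepsilon$ even if the noise is allowed to count towards privacy. For mean estimation, we also find the exact tradeoff under a constraint on average length (Theorem 4.2).

The lower bounds rest on a result that does not involve privacy (Theorem 3.1). It says that a short message cannot raise the correlation of a bounded vector that is spread over many directions.

### 1.2 Related Work

Asi et al. (2022) proved that optimized PrivUnit is the best unbiased LDP mean estimator. Compression with shared randomness has since been refined for means (Isik et al., 2023), for frequencies (Nam et al., 2023), and for exact simulation (Liu et al., 2024; Bang and Lee, 2026). These works assume identical copies of the randomness. Feldman and Talwar (2021) dispense with it, using a pseudorandom generator and $O(\varepsilon+\log d)$ bits. We know of no earlier lower bound for these tasks that is sensitive to noise in the shared randomness.

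Imperfectly shared randomness was studied by Bavarian et al. (2014) and Canonne et al. (2015). The latter paper is the closest to ours. It proves that the $2^{O(k)}$ overhead is necessary for a sparse inner product problem, because Gaussian projections tolerate noise while coordinate sampling does not. Our set example, and its analysis through large and small coordinates, follow that idea. Under privacy the outcome is different: no dimension-free overhead suffices, and we obtain the exact threshold and the exact loss.

The constant $1-\rho^2$ is known as the one-way communication cost per bit of common randomness (Ahlswede and Csiszár, 1998; Guruswami and Radhakrishnan, 2016; Ghazi and Jayram, 2018). Our protocols above the threshold use the standard scheme for that problem. The known converses do not settle our question, since an estimation protocol need not agree on any string. Ghazi and Jayram also bound the cost of generating many i.i.d. pairs with improved correlation, but our vectors need not have independent coordinates.

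Without a message, Theorem 3.1(i) is essentially the maximal correlation bound of Witsenhausen (1975). Our proof iterates a Markov operator to compare its spectrum with its action on small sets, an idea used by Arora et al. (2010); see also Miclo (2015). The passage from Fisher information to estimation error is standard (Gill and Levit, 1995; Barnes et al., 2020).

## 2 Preliminaries

We write $\log$ for the binary logarithm, $\|\cdot\|$ for the Euclidean norm, and $G$ for a standard normal variable.

### 2.1 LDP with Noisy Shared Randomness

The server holds a uniform string $V\in\{\pm1\}^\ell$, where $\ell$ is arbitrary. User $i$ holds a copy $U_i$ in which each bit is flipped with probability $(1-\rho)/2$, independently across bits and users. Private randomness is free.

User $i$ has an input $x_i\in\mathcal X$ and sends one message $M_i\in[N]$, drawn from $\pi_i(\cdot\mid x_i,U_i)$. As in Shah et al., the protocol is $\varepsilon$-LDP if
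$$\pi_i(m\mid x,u)\le e^\varepsilon\pi_i(m\mid x',u)\qquad\text{for all }i,m,x,x',u.$$
It is *weakly* $\varepsilon$-LDP if this inequality holds for the law of $M_i$ given the input and $V=v$, for every $v$. The weak notion lets the noise count towards privacy. Protocols are $\varepsilon$-LDP unless we say otherwise.

### 2.2 Estimation Tasks

The server estimates $\mu=\frac1n\sum_ix_i$ from $V$ and the messages. Its error is $r=\sup_{x_1,\dots,x_n}\mathbb E\|\hat\mu-\mu\|^2$. We consider three domains:

- **Means:** $\mathcal X=\mathbb S^{d-1}$.
- **Items:** $\mathcal X=\{e_1,\dots,e_d\}$.
- **Sets:** $\mathcal X$ consists of the vectors in $\{0,1\}^d$ of weight $s=\lceil d/(e^\varepsilon+1)\rceil$.

Let $\mathbb E_x$ denote the uniform average over $\mathcal X$, and let $\bar x=\mathbb E_x x$. The quantity $\varsigma^2=\|x-\bar x\|^2$ does not depend on $x$. The vectors $x-\bar x$ span a space $\mathcal H$ of dimension $D\in\{d-1,d\}$. By symmetry, $\phi(x)=\sqrt D\,(x-\bar x)/\varsigma$ has mean zero and identity covariance on $\mathcal H$.

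The **efficiency** of a protocol is $\varsigma^2d/(nr)$. A sequence of protocols indexed by $d$ is *regular* if all of them are unbiased, or if $n/d^2\to\infty$. Let $\mathcal E(\beta)$ be the supremum of the limit superior of the efficiency, over regular sequences with $N\le d^\beta$ for all large $d$.

### 2.3 PrivUnit and Subset Selection

Define
$$w_\gamma(y)=\frac{1+(e^\varepsilon-1)\mathbf 1\{y>\gamma\}}{1+(e^\varepsilon-1)\mathbb P(G>\gamma)},\qquad A=\max_\gamma\big(\mathbb E[Gw_\gamma(G)]\big)^2,\qquad B=\frac{(e^\varepsilon-1)^2}{4e^\varepsilon}.$$
The limiting efficiency of optimized PrivUnit is $A$, and that of Subset Selection is $B$. Appendix C.1 shows that $\frac2\pi\tanh^2(\varepsilon/2)\le A\le2\varepsilon$.

### 2.4 The MMRC Thresholds

For $p\in(0,1)$, put $Z=1+(e^\varepsilon-1)p$ and $\kappa=(e^\varepsilon-1)/Z$. Let $\mathcal P$ be the set of distributions $\pi$ on $[N]$ with
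$$\frac1{NZ}\le\pi(k)\le\frac{e^\varepsilon}{NZ}\qquad\text{for all }k.$$
These are the two thresholds that MMRC uses for caps of mass $p$. Any encoder whose output distribution always lies in $\mathcal P$ is $\varepsilon$-LDP. Note that $\kappa^2p(1-p)=B$ when $p=1/(e^\varepsilon+1)$.

## 3 Main Results

This section gives the three general statements behind our bounds. Sections 4 and 5 apply them.

### 3.1 Short Messages Do Not Raise Correlation

**Definition 3.1.** A random vector $c$ is *$L$-spread* if $\|c\|\le1$ and $\mathbb E\langle c,y\rangle^2\le e^{-L}$ for every unit vector $y$.

**Theorem 3.1.** *Fix $\rho,\eta\in(0,1)$ and $C\ge1$. Let $U,V$ be $\rho$-correlated uniform strings. Let $M\in[N]$ be drawn from $U$ by any randomized rule, where*
$$\ln N\le(1-\eta)(1-\rho^2)L.$$
*The following hold as $L\to\infty$, uniformly over the string length, the rule, and the $L$-spread vector $c$ of any dimension.*

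*(i) If $c$ is a function of $(U,M)$, then $\mathbb E\|\mathbb E[c\mid V,M]\|^2\le\rho^2\,\mathbb E\|c\|^2+o(1)$.*

*(ii) Suppose $c$ takes at most $e^{CL}$ values. If $c$ is a function of $(U,M)$, then $\mathbb E\|\mathbb E[c\mid V,M]\|^2=o(1/L)$. If $c$ is a function of $(V,M)$, then $\mathbb E\|\mathbb E[c\mid U,M]\|^2=o(1/L)$.*

Both constants are sharp. The vector $c=U/\sqrt\ell$ attains $\rho^2$ with no message. If $1-\eta$ is replaced by $1+\eta$, the scheme in Appendix D.1 conveys a uniform basis vector in dimension $\lceil e^L\rceil$ with probability tending to one.

The proof is in Appendix A. It fixes $M$ and alternately resamples $V$ given $U$ and $U$ given $V$. Hypercontractivity makes the information about the starting point contract by $\rho^4$ per round, until it nears $\ln N/(1-\rho^2)<L$. If $c$ violated (i), a noisy Gaussian measurement of its starting value would lose information more slowly. The spread condition would then force about $L$ nats to survive, a contradiction.

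### 3.2 From Correlation to Estimation Error

For a user with a uniform input $X$, define the posterior means
$$a=\mathbb E[\phi(X)\mid U,M],\qquad g=\mathbb E[\phi(X)\mid V,M]=\mathbb E[a\mid V,M].$$
The last equality holds because $V$ is independent of $(X,M)$ given $U$.

The vector $a$ need not be spread, since a user might always describe the same coordinate. The next lemma lets us discard a few directions for each user. It is proved in Appendix B.

**Lemma 3.1.** *Consider a regular sequence of weakly $\varepsilon$-LDP protocols and a constant $\Gamma>0$. Suppose each user $i$ has an orthogonal projection $\Pi_i$ onto a subspace of $\mathcal H$ such that, uniformly in $i$,*
$$\operatorname{rank}\Pi_i\ge(1-o(1))D,\qquad\mathbb E\|\Pi_ig_i\|^2\le\Gamma+o(1).$$
*Then the efficiency is at most $\Gamma+o(1)$. This also holds for $\rho=1$.*

### 3.3 Removing the Noise Above the Threshold

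A *seeded protocol* has a uniform seed $J\in[R]$ known exactly to both parties. The user draws $K$ from $\pi(\cdot\mid x,J)\in\mathcal P$, and the server outputs a vector $z(J,K)$.

**Lemma 3.2.** *Fix $\xi\in(0,\rho^2)$ and let $R\to\infty$. Suppose a seeded protocol has $\mathbb E\|z(J,K)\|^2\le S$ for every input. Then there is an $\varepsilon$-LDP protocol with noisy randomness and at most $N\lceil R^{1-\rho^2+\xi}\rceil$ messages whose output, for every input, has exactly the same mean and has second moment at most $(1+o(1))S$.*

Appendix D proves this lemma and constructs near-optimal seeded protocols with $R=d^{1+o(1)}$ and $N=d^{o(1)}$ for all three tasks.

## 4 Mean Estimation

With noisy randomness, the user can still choose among $e^{O(\varepsilon)}$ random directions, and the server can use its own copy of the chosen one. This shrinks the signal by $\rho$. Below the threshold, no protocol does asymptotically better.

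**Theorem 4.1.** *Fix $\varepsilon>0$ and $\rho\in(0,1)$. For mean estimation,*
$$\mathcal E(\beta)=\begin{cases}\rho^2A,&0<\beta<1-\rho^2,\\ A,&\beta>1-\rho^2.\end{cases}$$
*For $\varepsilon\ge1$ and $\lambda\in(0,1)$, an unbiased protocol with $O(\varepsilon+\log(1/\lambda))$ bits has efficiency at least $(1-\lambda)\rho^2A-o(1)$.*

If only the average length is constrained, time-sharing between the two regimes is optimal.

**Theorem 4.2.** *Fix $\beta>0$. In the definition of $\mathcal E(\beta)$, let the messages be binary strings from a finite set, with expected length at most $\beta\log d$ for every input. The optimal efficiency for mean estimation is then $A\min\{1,\rho^2+\beta\}$.*

The converse bounds for this section and the next are proved in Appendix C. The protocols are in Appendix D.

## 5 Frequency Estimation

### 5.1 One Item per User

The accuracy of Subset Selection is lost and regained at the same threshold.

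**Theorem 5.1.** *Fix $\varepsilon>0$ and $\rho\in(0,1)$. For items, $\mathcal E(\beta)=B$ when $\beta>1-\rho^2$, and*
$$\rho^2B/2\le\mathcal E(\beta)\le\rho^2B\qquad\text{when }0<\beta<1-\rho^2.$$
*An unbiased protocol with $2\lceil e^\varepsilon/2\rceil$ messages has efficiency at least $\rho^2B/2-o(1)$.*

### 5.2 A Set of Items per User

Exchange the input and output alphabets of Subset Selection. A user now holds a set and reports one element of $[d]$, with members $e^\varepsilon$ times as likely as non-members. This mechanism is cap-based in the sense of Shah et al., so MMRC compresses it. It is far more sensitive to noise than the previous two examples.

**Theorem 5.2.** *Fix $\varepsilon>0$ and $\rho\in(0,1)$. For sets of size $\lceil d/(e^\varepsilon+1)\rceil$,*
$$\mathcal E(\beta)=\begin{cases}\rho^2A,&0<\beta<1-\rho^2,\\ B,&\beta>1-\rho^2.\end{cases}$$
*For $\beta<1-\rho^2$, regular sequences that are only weakly $\varepsilon$-LDP have efficiency at most $A+o(1)$.*

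*In contrast, if $\rho=1$, $\varepsilon\ge1$ and $\lambda\in(0,1)$, debiased MMRC has efficiency at least $(1-\lambda)B-o(1)$ with $O(\varepsilon+\log(1/\lambda))$ bits.*

Below the threshold, it is thus optimal to ignore the sparsity of the input and treat it as an arbitrary vector on a sphere. The price is a factor $B/(\rho^2A)\ge(e^\varepsilon-2)/(8\varepsilon)$ in the error. Since $d\to\infty$ first, this holds for every fixed positive noise rate.

## 6 Conclusion and Future Work

Near-lossless LDP compression to $O(\varepsilon)$ bits does not survive any fixed rate of noise in the shared randomness. For all three tasks, restoring the optimal constant takes $(1-\rho^2+o(1))\log d$ bits. Several questions remain.

**The constant for items.** Theorem 5.1 locates the threshold exactly, but leaves a factor of two in the error below it.

**Finite dimensions and computation.** Our results are asymptotic and do not describe the window around $\beta=1-\rho^2$. We have not optimized running time or the number of noisy bits.

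**Weak privacy and interaction.** We do not know the exact efficiencies below the threshold under weak LDP. Interaction changes the problem, because a server with a reliable downlink can send an exact seed.

# Appendix

**Organization.** Appendix A proves Theorem 3.1, and Appendix B proves Lemma 3.1. Appendix C derives the converse parts of the theorems in Sections 4 and 5. Appendix D proves Lemma 3.2 and gives the protocols.

## A Correlation Given a Short Message

Put $\sigma=\sqrt{1-\rho^2}$ and $b=\ln N$. Densities and $L^p$ norms on $\{\pm1\}^\ell$ refer to the uniform measure. Let $Tf(v)=\mathbb E[f(U)\mid V=v]$. We use the hypercontractive inequality (Bonami, 1970):
$$\|Tf\|_q\le\|f\|_p\qquad\text{whenever }q>1\text{ and }p-1=\rho^2(q-1).$$

### A.1 One Step

**Lemma A.1.** *Let $\alpha\ge0$, $\Lambda>0$, $z=\sqrt{\alpha+\Lambda}$ and $\sigma y>\rho z$. Suppose $0\le f\le e^{y^2}$, $\mathbb Ef\le1$ and $0\le f'\le e^\alpha Tf$. Then, with $y'=\rho y+\sigma z$,*
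$$\mathbb E\big[f'\,\mathbf 1\{f'>e^{y'^2}\}\big]\le e^{-\Lambda}.$$

*Proof.* Let $t=\rho\sigma y/z$ and $h=t-\rho^2>0$. Take $q=1+1/h$ and $p=1+\rho^2/h$. Then $(p-1)/p=\rho^2/t$, so
$$\|f'\|_q\le e^\alpha\|f\|_p\le\exp(\alpha+\rho^2y^2/t).$$
The quantity to be bounded is therefore at most
$$e^{-y'^2/h}\|f'\|_q^q\le\exp\Big(\tfrac1h\big[(1+h)(\alpha+\rho^2y^2/t)-y'^2\big]\Big).$$
We have $1+h=\sigma^2+t$ and $(\sigma^2+t)(z^2+\rho^2y^2/t)=(\rho y+\sigma z)^2$. Hence the bracket equals $-(1+h)\Lambda$. ∎

### A.2 The Resampling Chain

Let $(U_0,M)$ have the law of $(U,M)$. Keeping $M$ fixed, draw $V_j$ from the law of $V$ given $(U,M)=(U_j,M)$. Then draw $U_{j+1}$ from the law of $U$ given $(V,M)=(V_j,M)$. This chain is stationary.

Let $W$ be any random variable that is independent of $(V_0,U_1,\dots)$ given $(U_0,M)$. Let $f_{w,m}$ be the density of $U_0$ given $(W,M)=(w,m)$.

**Lemma A.2.** *Assume the bound on $N$ in Theorem 3.1. Fix $k\ge1$ and $C_0>0$ with $\rho^{2k-1}\sqrt{C_0}\le\eta/7$. For sets $S_{w,m}\subseteq\{\pm1\}^\ell$, put $\nu(w,m)=\mathbb P(U\in S_{w,m},\,M=m)$. For all sufficiently large $L$, depending only on $\rho$ and $\eta$,*
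$$\mathbb P(U_k\in S_{W,M})\le\mathbb P\big(f_{W,M}(U_0)>e^{C_0L}\big)+3ke^{-\sqrt L}+e^{(1-\eta/2)L}\,\mathbb E\nu(W,M).$$

*Proof.* Let $\Lambda=\sqrt L$, $\pi_m(u)=\mathbb P(M=m\mid U=u)$ and $\tau_m=T\pi_m$. Given $M=m$, the two steps of the chain act on densities by
$$f\mapsto Tf\qquad\text{and}\qquad h\mapsto\pi_m\,T(h/\tau_m).$$
Define
$$y_*=\frac{\rho\sqrt\Lambda+\sqrt{b+2\Lambda}}\sigma,\qquad y_j=y_*+\rho^{2j}\sqrt{C_0L},\qquad x_j=\rho y_j+\sigma\sqrt\Lambda.$$
Direct substitution gives
$$y_{j+1}=\rho x_j+\sigma\sqrt{b+2\Lambda},\qquad\sigma y_j>\rho\sqrt\Lambda,\qquad\sigma x_j>\rho\sqrt{b+2\Lambda}.$$

Condition on $(W,M)=(w,m)$. We discard paths so that the surviving density $f_j$ of $U_j$ is at most $e^{y_j^2}$. For $j=0$, discard the paths with $f_{w,m}(U_0)>e^{C_0L}$. Each round then discards three more sets of paths.

1. Discard $V_j$ where $Tf_j>e^{x_j^2}$. By Lemma A.1 with $\alpha=0$, this removes mass at most $e^{-\Lambda}$.
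2. Discard $V_j$ where $\tau_m<e^{-\Lambda}/N$. By stationarity, the removed mass averaged over $(W,M)$ is at most $\sum_m\mathbb E[\tau_m\mathbf 1\{\tau_m<e^{-\Lambda}/N\}]\le e^{-\Lambda}$.
3. Let $h_j\le e^{x_j^2}$ be the surviving density of $V_j$. The resulting density of $U_{j+1}$ satisfies $f'_{j+1}\le e^{b+\Lambda}\pi_mTh_j$. Discard the points where it exceeds $e^{y_{j+1}^2}$. By Lemma A.1 with $\alpha=b+\Lambda$, this removes mass at most $e^{-\Lambda}$.

The discarded paths account for the first two terms of the bound. By step 3, the survivors satisfy $f_k\le\exp(b+\Lambda+x_{k-1}^2)\,\pi_m$. Since $b\le(1-\eta)\sigma^2L$,
$$x_{k-1}\le\big(\rho\sqrt{1-\eta}+\eta/7+o(1)\big)\sqrt L.$$
Consequently,
$$b+\Lambda+x_{k-1}^2\le(1-\eta+3\eta/7+o(1))L\le(1-\eta/2)L.$$
Integrating $f_k$ over $S_{w,m}$ gives the third term. ∎

### A.3 Proof of Theorem 3.1

Let $Q$ be the operator $\mathbb E[\,\cdot\mid V,M]$ on vector-valued functions of $(U,M)$. Its adjoint is $Q^*=\mathbb E[\,\cdot\mid U,M]$. For $c=c(U,M)$, put $c_j=c(U_j,M)$ and
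$$\mu_j=\mathbb E\langle c_0,c_j\rangle=\langle c,(Q^*Q)^jc\rangle_{L^2}.$$
Thus $\mu_0=\mathbb E\|c\|^2\le1$ and $\mu_1=\mathbb E\|Qc\|^2\le\mu_0$. Since $Q^*Q$ is positive semidefinite, Jensen's inequality for its spectral measure gives, for $c\ne0$,
$$\mu_k\ge\mu_0(\mu_1/\mu_0)^k\ge\mu_1^k.\tag{1}$$

**Part (i).** Fix $\delta>0$ and suppose $\mu_1\ge\rho^2\mu_0+\delta$. Then $\mu_0\ge\delta$ and $1\ge\mu_1/\mu_0\ge\rho^2+\delta$. Put
$$t=\tfrac\delta2(\rho^2+\delta)^k,\qquad C_0=16/t^2.$$
Choose $k$, depending only on $\rho,\eta,\delta$, so that
$$\rho^{2k-1}\sqrt{C_0}=\frac8{\delta\rho}\Big(\frac{\rho^2}{\rho^2+\delta}\Big)^k\le\frac\eta7.$$
By (1), $\mu_k\ge2t$. Since $\langle c_0,c_k\rangle\le1$, it follows that $\mathbb P(\langle c_0,c_k\rangle\ge t)\ge t$.

Let $r=8L/t^2$, and let $Y$ be an independent standard Gaussian vector. Define
$$W=\sqrt r\,c_0+Y,\qquad S_{w,m}=\{u:\langle w,c(u,m)\rangle\ge t\sqrt r\}.$$
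By the symmetry of $Y$, we have $\mathbb P(U_k\in S_{W,M})\ge t/2$. We now bound the terms in Lemma A.2.

Membership of $u$ in $S_{W,M}$ requires either $\langle c_0,c(u,M)\rangle\ge t/2$ or $\langle Y,c(u,M)\rangle\ge t\sqrt r/2$. Condition on $(c_0,M)$. The spread condition and Markov's inequality handle the first case, and the Gaussian tail bound handles the second. This gives
$$\mathbb E\nu(W,M)\le4t^{-2}e^{-L}+e^{-t^2r/8}=(4t^{-2}+1)e^{-L}.$$

Let $q_0$ be the standard Gaussian density and $q$ the joint density of $(W,M)$. Bayes' rule and $\pi_M\le1$ give
$$f_{W,M}(U_0)\le\frac{q_0(Y)}{q_0(W)}\cdot\frac{q_0(W)}{q(W,M)}.$$
The first factor is $\exp(r\|c_0\|^2/2+\sqrt r\langle Y,c_0\rangle)$. It exceeds $e^r$ with probability at most $e^{-r/8}\le e^{-L}$. The second factor has mean at most $N\le e^L$, so it exceeds $e^{2L}$ with probability at most $e^{-L}$.

Since $r+2L\le2r=C_0L$, Lemma A.2 yields
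$$t/2\le2e^{-L}+3ke^{-\sqrt L}+(4t^{-2}+1)e^{-\eta L/2}.$$
This is false once $L$ is large in terms of $\rho,\eta,\delta$, which proves (i).

**Part (ii).** Let $C_0=C+2$, and fix $k$ as in Lemma A.2. Put $t=e^{-\eta L/8}$.

First let $c=c(U,M)$. Take $W=c_0$ and $S_{w,m}=\{u:\langle w,c(u,m)\rangle\ge t\}$. We have $f_{w,m}\le1/\mathbb P(W=w,M=m)$, and $(W,M)$ takes at most $e^{(C+1)L}$ values. The first term in Lemma A.2 is therefore at most $e^{-L}$. The spread condition gives $\nu\le e^{-L}/t^2$. Hence
$$\mu_k\le t+\mathbb P(U_k\in S_{W,M})\le t+e^{-L}+3ke^{-\sqrt L}+e^{-\eta L/4}=O(e^{-\sqrt L}).$$
By (1), $\mu_1=O(e^{-\sqrt L/k})=o(1/L)$.

Now let $c=c(V,M)$. The vector $\bar c=Q^*c$ is $L$-spread by Jensen's inequality. Extend the chain one step backwards to $V_{-1}$ and take $W=c(V_{-1},M)$. Define $S_{w,m}$ with $\bar c$ in place of $c$. The same argument gives $\mathbb E\langle W,\bar c(U_k,M)\rangle=O(e^{-\sqrt L})$. The left side equals $\langle c,(QQ^*)^{k+1}c\rangle_{L^2}$, which is at least $(\mathbb E\|\bar c\|^2)^{k+1}$ as in (1). Thus $\mathbb E\|\bar c\|^2=o(1/L)$. ∎

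## B Proof of Lemma 3.1

Put $\bar\phi=\frac1n\sum_i\phi(X_i)$ and $\hat\phi=\sqrt D(\hat\mu-\bar x)/\varsigma$. It suffices to find random inputs with
$$\mathbb E\|\hat\phi-\bar\phi\|^2\ge(1-o(1))\frac{D^2}{n\Gamma}.\tag{2}$$
Since $\phi$ is centered and isotropic, Bessel's inequality gives, for any function $f$ on $\mathcal X$,
$$\|\mathbb E_x[f\phi]\|^2\le\operatorname{Var}_x f.\tag{3}$$

**Unbiased protocols.** Take independent uniform inputs. Given $V$, the pairs $(X_i,M_i)$ are independent. Hence $g_i=\mathbb E[\phi(X_i)\mid V,M_1,\dots,M_n]$, and the $g_i$ are conditionally independent with mean zero. Therefore $\mathbb E\|\sum_i\Pi_ig_i\|^2\le n(\Gamma+o(1))$. By unbiasedness,
$$\mathbb E\Big\langle\hat\phi,\sum_i\Pi_ig_i\Big\rangle=\sum_i\mathbb E\langle\hat\phi,\Pi_i\phi(X_i)\rangle=\sum_i\mathbb E\langle\bar\phi,\Pi_i\phi(X_i)\rangle=\frac1n\sum_i\operatorname{rank}\Pi_i.$$
Cauchy–Schwarz gives $\mathbb E\|\hat\phi\|^2\ge(1-o(1))D^2/(n\Gamma)$. Subtracting $\mathbb E\|\bar\phi\|^2=D/n$ proves (2).

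**Many users.** Suppose $n/d^2\to\infty$, and choose $\delta\to0$ with $\delta^2n/d^2\to\infty$. Draw $\theta\sim\mathcal N(0,\delta^2I_{\mathcal H}/D)$. Given $\theta$, draw the inputs independently with densities
$$p_i(x)\propto\exp\langle\theta,\Pi_i\phi(x)\rangle.$$
Let $\zeta_i^2=\operatorname{Var}_xp_i$. The normalizing constant is at least $1$ by Jensen's inequality, and $\|\phi\|^2=D$. Hence $\mathbb E\zeta_i^2\le e^{2\delta^2}-1=o(1)$.

Let $\psi(\theta)=\mathbb E[\bar\phi\mid\theta]$. By (3),
$$\operatorname{div}\psi=\frac1n\sum_i\Big(\mathbb E_x\big[p_i\|\Pi_i\phi\|^2\big]-\|\Pi_i\mathbb E_x[p_i\phi]\|^2\Big)\ge\frac1n\sum_i(\operatorname{rank}\Pi_i-D\zeta_i-\zeta_i^2).$$
Thus $\mathbb E\operatorname{div}\psi\ge(1-o(1))D$.

Let $w_i$ be the posterior density of a uniform input given $(V,M_i)$. Weak privacy gives $e^{-\varepsilon}\le w_i\le e^\varepsilon$. The likelihood ratio of the server's observation, relative to $\theta=0$, is $\prod_iz_i$, where $z_i=\mathbb E_x[p_iw_i]$. The scores
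$$\nabla\ln z_i=\Pi_i\mathbb E_x[p_iw_i\phi]/z_i-\Pi_i\mathbb E_x[p_i\phi]$$
are independent and centered given $(\theta,V)$.

We have $z_i\ge e^{-\varepsilon}$ and $|z_i-1|\le e^\varepsilon\zeta_i$, so $1/z_i\le\min\{e^\varepsilon,1+e^{2\varepsilon}\zeta_i\}$. Bound the variance of the first term of the score by its second moment, and apply (3) to $(p_i-1)w_i$. Writing $\mathbb E_0$ for expectation under uniform inputs, we obtain
$$\mathbb E\big[\|\nabla\ln z_i\|^2\mid\theta\big]\le\mathbb E_0\frac{(\|\Pi_ig_i\|+e^\varepsilon\zeta_i)^2}{z_i}\le\mathbb E_0\|\Pi_ig_i\|^2+O_\varepsilon(\zeta_i+\zeta_i^2).$$

The prior score has second moment $D^2/\delta^2$ and is orthogonal to the data scores. So the joint score $\Sigma=\sum_i\nabla\ln z_i-D\theta/\delta^2$ satisfies
$$\mathbb E\|\Sigma\|^2\le D^2/\delta^2+n(\Gamma+o(1))=n(\Gamma+o(1)).$$

The observation takes finitely many values, and both its probabilities and $\psi$ have bounded derivatives in $\theta$. Gaussian integration by parts therefore gives the van Trees identity $\mathbb E\langle\hat\phi-\psi,\Sigma\rangle=\mathbb E\operatorname{div}\psi$. By Cauchy–Schwarz,
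$$\mathbb E\|\hat\phi-\psi\|^2\ge(1-o(1))D^2/(n\Gamma).$$
Since $\mathbb E\|\bar\phi-\psi\|^2\le D/n$, the triangle inequality proves (2). ∎

## C Converse Bounds

### C.1 Consequences of Privacy

Call a random variable $w$ an *$\varepsilon$-weight* if it has mean one and takes values in $[l,e^\varepsilon l]$ for some $l$. Under LDP, each value of $a$ has the form $\mathbb E_x[w\phi]$ for an $\varepsilon$-weight $w$, namely the posterior density. Under weak LDP the same is true of $g$.

Since $\mathbb E[(w-l)(e^\varepsilon l-w)]\ge0$, inequality (3) gives
$$\|\mathbb E_x[w\phi]\|^2\le\operatorname{Var}w\le(1-l)(e^\varepsilon l-1)\le B.\tag{4}$$

Next, $\mathbb E[wG]\le\sqrt A$ under every coupling of $w$ and $G$. For nonconstant $w$, choose $\gamma$ so that $w_\gamma$ has lower value $l$. Then $(w_\gamma(G)-w)(G-\gamma)\ge0$, and taking expectations proves the claim. It follows that, for any random variable $Y$ and any $\tau\ge0$,
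$$\mathbb E[wY]\le\tau\sqrt A+e^\varepsilon\,\mathsf W_1(Y,\tau G),\tag{5}$$
where $\mathsf W_1$ is the Wasserstein distance.

Taking $\gamma=0$ gives $A\ge\frac2\pi\tanh^2(\varepsilon/2)$. The Donsker–Varadhan inequality gives $t\,\mathbb E[wG]\le\mathbb E[w\ln w]+t^2/2\le\varepsilon+t^2/2$ for all $t$, and hence $A\le2\varepsilon$.

On the sphere, $\langle c,\phi(X)\rangle$ has the same law for all unit $c$, and this law tends to that of $G$ in $\mathsf W_1$. Taking $c=a/\|a\|$ in (5) gives the uniform bound
$$\|a\|^2\le A+o(1)\qquad\text{for means.}\tag{6}$$

Now apply Lemma 3.1 with $\Pi_i=I_{\mathcal H}$, using $\mathbb E\|g\|^2\le\mathbb E\|a\|^2$. The efficiency is at most $A+o(1)$ for means, and at most $B+o(1)$ for items and sets. This holds for every $N$, and also for $\rho=1$.

### C.2 Means and Items Below the Threshold

Let $\beta<1-\rho^2$ and $L=\ln(d/\ln d)$. Any $N=O(d^\beta)$ satisfies the hypothesis of Theorem 3.1 for a fixed $\eta>0$ and all large $d$.

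We use the following *spreading step*. Let $h$ be a random vector in $\mathbb R^d$ with $\|h\|\le e^\varepsilon$. The matrix $\mathbb E[hh^\top]$ has at most $e^{2\varepsilon}d/\ln d$ eigenvalues above $e^{-L}$. Let $\Pi$ project onto the subspace of $\mathcal H$ orthogonal to their eigenvectors. Then $\Pi$ has rank $(1-o(1))D$, and $e^{-\varepsilon}\Pi h$ is $L$-spread. Two vectors can be treated at once by removing both sets of eigenvectors.

Apply this step to $a$. Theorem 3.1(i) gives
$$\mathbb E\|\Pi g\|^2\le\rho^2\,\mathbb E\|a\|^2+o(1).$$
By (4), (6) and Lemma 3.1, $\mathcal E(\beta)\le\rho^2A$ for means and $\mathcal E(\beta)\le\rho^2B$ for items.

### C.3 Average Length

Fix $0<\beta'<1-\rho^2$. Call a message *short* if its length is at most $\beta'\log d$. There are at most $2d^{\beta'}$ short messages. By Markov's inequality, the probability $t$ of a long message is at most $\min\{1,\beta/\beta'\}$.

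Merge all long messages into one symbol, and apply the argument of C.2 to $a\mathbf 1\{M\text{ is short}\}$. Bound the contribution of long messages directly by (6). This gives
$$\mathbb E\|\Pi g\|^2\le\rho^2A(1-t)+At+o(1).$$
Apply Lemma 3.1 and let $\beta'\uparrow1-\rho^2$. The resulting bound is $A\min\{1,\rho^2+\beta\}$, as claimed in Theorem 4.2.

### C.4 Sets Below the Threshold

We use the central limit theorem for sampling without replacement (Hájek, 1960). Suppose $s/d$ has a limit in $(0,1)$, and $c_d\in\mathcal H$ are unit vectors with $\|c_d\|_\infty\to0$. Then $\langle c_d,\phi(X)\rangle\to G$ in distribution. The second moments equal one, so the convergence also holds in $\mathsf W_1$.

Define
$$\omega(\delta)=\limsup_{d\to\infty}\ \sup\big\{\mathsf W_1(\langle c,\phi(X)\rangle,\|c\|G):c\in\mathcal H,\ \|c\|^2\le B,\ \|c\|_\infty\le2\delta\big\}.$$
Then $\omega(\delta)\to0$ as $\delta\to0$. Indeed, sequences with $\|c\|$ bounded away from zero are covered by the central limit theorem, and the distance is always at most $2\|c\|$. Put $A_\delta=A+2e^\varepsilon\omega(\delta)$.

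Let $h=\mathbb E_x[w\phi]$ for an $\varepsilon$-weight $w$. Write $h=h^\sharp+h^\flat$, where $h^\sharp$ keeps the coordinates of absolute value above $\delta$.

*Small coordinates.* Let $c$ be the projection of $h^\flat$ onto $\mathcal H=\mathbf 1^\perp$. Then $\|c\|\le\|h^\flat\|$ and $\|c\|_\infty\le2\delta$. By (5),
$$\|h^\flat\|^2=\langle c,h\rangle\le\|h^\flat\|\sqrt A+e^\varepsilon\omega(\delta)+o(1).$$
Since $2\|h^\flat\|\sqrt A\le\|h^\flat\|^2+A$, we get
$$\|h^\flat\|^2\le A_\delta+o(1).\tag{7}$$

*Large coordinates.* By (4), $h^\sharp$ has at most $B/\delta^2$ nonzero entries. Round them towards zero to multiples of $1/d$, and call the result $\tilde h$. Then $\|\tilde h-h^\sharp\|\le d^{-1/2}$, and $\tilde h$ takes at most $e^{CL}$ values for some $C=C(\varepsilon,\delta)$.

**Under LDP.** Choose $\Pi$ by the spreading step for both $a^\flat$ and $\tilde a$. Theorem 3.1(i) with (7), and Theorem 3.1(ii), give respectively
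$$\mathbb E\|\mathbb E[\Pi a^\flat\mid V,M]\|^2\le\rho^2A_\delta+o(1),\qquad\mathbb E\|\mathbb E[\Pi\tilde a\mid V,M]\|^2=o(1).$$
Thus $\mathbb E\|\Pi g\|^2\le\rho^2A_\delta+o(1)$. Applying Lemma 3.1 and letting $\delta\to0$ gives $\mathcal E(\beta)\le\rho^2A$.

**Under weak LDP.** The vector $a$ may now be unbounded, so we first control its second moment. The uniform law on $\mathcal X$ is at most $d+1$ times the product Bernoulli$(s/d)$ law. Hoeffding's lemma therefore gives $\mathbb E_xe^{\langle c,\phi\rangle}\le(d+1)e^{C_1\|c\|^2}$, with $C_1=C_1(\varepsilon)$. Apply the Donsker–Varadhan inequality to the posterior given $(U,M)$, with $c=a/(2C_1)$, and average. This yields
$$\mathbb E\|a\|^2\le4C_1\big(I(X;M\mid U)+\ln(d+1)\big)=O(L),$$
since the mutual information, in nats, is at most $\ln N$.

Choose $\Pi$ by the spreading step for $\tilde g$. By Cauchy–Schwarz and the second statement of Theorem 3.1(ii),
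$$\mathbb E\langle g,\Pi\tilde g\rangle=\mathbb E\langle a,\Pi\tilde g\rangle=\mathbb E\big\langle a,\mathbb E[\Pi\tilde g\mid U,M]\big\rangle=o(1).$$
Using (7) for $g$, we conclude that
$$\mathbb E\|\Pi g\|^2=\mathbb E\langle\Pi g,g^\flat\rangle+o(1)\le\tfrac12\mathbb E\|\Pi g\|^2+\tfrac12A_\delta+o(1).$$
Applying Lemma 3.1 and letting $\delta\to0$ bounds the efficiency by $A+o(1)$. ∎

## D Protocols

We describe unbiased single-user estimators of $x$ or of $x-\bar x$. Different users use disjoint parts of $V$, and the server averages their estimates. A second moment of at most $(1+o(1))\varsigma^2d/\Gamma$ then gives efficiency at least $\Gamma-o(1)$ for every $n$.

A *block sum* is $t^{-1/2}$ times the sum of $t$ fresh bits of a party's string. For fixed $d$, we may take $t$ as large as we wish. The two parties' block sums then converge in $\mathsf W_1$ to independent pairs of $\rho$-correlated standard Gaussians.

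### D.1 Proof of Lemma 3.2

The agreement step is a version of the scheme of Guruswami and Radhakrishnan (2016); see also Ghazi and Jayram (2018). We add a correction that preserves the mean exactly.

Partition $[R]$ into at most $\lceil R^{1-\rho^2+\xi}\rceil$ bins, each of size at most $\lceil R^{\rho^2-\xi}\rceil$. Both parties form $R$ block sums. The user lets $J$ be the index of her largest sum and draws $K\sim\pi(\cdot\mid x,J)$. She sends $K$ and the bin of $J$. The server lets $J'$ be the index of its largest sum within that bin. Ties are broken uniformly with private coins.

The seed $J$ is exactly uniform. Given $U$, the message law is an input-independent mixture of $\varepsilon$-LDP laws, so the protocol is $\varepsilon$-LDP.

Consider first Gaussian sums, and condition on $J=j$. The server's $j$th sum, divided by $\sqrt{2\ln R}$, tends to $\rho$ in probability. Each of its other sums is stochastically dominated by $G$. By a union bound, the probability that another sum in the bin exceeds $\sqrt{(2\rho^2-\xi)\ln R}$ is at most $R^{-\xi/2}$. Hence $\mathbb P(J'=j\mid J=j)\to1$ uniformly in $j$. The same holds for sufficiently long block sums.

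By symmetry, given $J$, the index $J'$ equals $J$ with some probability $\alpha$ and is otherwise uniform in the bin. Here $\alpha=1-o(1)$ depends only on the size of the bin. Also, $J'$ is independent of $K$ given $J$. Let $\bar z(k)$ be the average of $z(\cdot,k)$ over the bin. The server outputs
$$\hat z=\frac{z(J',K)-(1-\alpha)\bar z(K)}\alpha.$$
Then $\mathbb E[\hat z\mid J,K]=z(J,K)$, so the mean is unchanged.

Let $J''$ be a fresh uniform element of the bin. Since all encoder distributions lie in $\mathcal P$,
$$\mathbb P(J''=j,K=k)\le e^\varepsilon\,\mathbb P(J=j,K=k).$$
Thus $\mathbb E\|\bar z(K)\|^2\le\mathbb E\|z(J'',K)\|^2\le e^\varepsilon S$, and $\mathbb E\|z(J',K)\|^2\le(1+o(1))S$. The triangle inequality gives $\mathbb E\|\hat z\|^2\le(1+o(1))S$. ∎

### D.2 Selecting a Candidate

For $y\in\mathbb R^N$, let $H(y)=\max_{\pi\in\mathcal P}\sum_k\pi(k)y_k$. This function is $1$-Lipschitz in the maximum norm.

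**Lemma D.1.** *Let $(z_1,\dots,z_N)$ be a random codebook with finitely many values. Suppose a vector $y$ satisfies*
$$\langle c,y\rangle\le\mathbb EH(\langle c,z_1\rangle,\dots,\langle c,z_N\rangle)\qquad\text{for all }c.$$
*Then $K$ can be drawn from a codebook-dependent member of $\mathcal P$ so that $\mathbb Ez_K=y$.*

*Proof.* The attainable means form a compact convex set, and the right side is its support function. Choosing the selection rule of least Euclidean norm makes the rule measurable in $y$. ∎

**Lemma D.2.** *Let $\gamma$ attain the maximum defining $A$, and take $p=\mathbb P(G>\gamma)$. For independent standard normals,*
$$\mathbb EH(G_1,\dots,G_N)\ge\sqrt A-e^{3\varepsilon/4}N^{-1/4}.$$

*Proof.* The numbers $w_\gamma(G_k)/N$ lie between the thresholds defining $\mathcal P$. Their sum $\bar w$ satisfies $\mathbb E|\bar w-1|\le\sqrt{e^\varepsilon/N}$.

As in MMRC, move them in one direction, within the thresholds, until they sum to one. The changes $\delta_k$ satisfy $|\delta_k|\le e^\varepsilon/N$ and $\sum_k|\delta_k|=|\bar w-1|$. By Cauchy–Schwarz,
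$$\mathbb E\Big|\sum_k\delta_kG_k\Big|\le(e^\varepsilon/N)^{1/4}e^{\varepsilon/2}.$$
Before the change, the expected weighted sum was $\sqrt A$. ∎

### D.3 Means

**Short messages.** Take $p$ as in Lemma D.2 and $N=\lceil256e^{3\varepsilon}/(A^2\lambda^4)\rceil$, so that the lemma's bound is at least $(1-\lambda/4)\sqrt A$. For $\varepsilon\ge1$, we have $\log N=O(\varepsilon+\log(1/\lambda))$.

The user forms $z_1,\dots,z_N\in\mathbb R^d$ from block sums, and the server forms the corresponding $z'_k$. For long blocks, $\mathbb EH((\langle c,z_k\rangle)_k)\ge m:=(1-\lambda/2)\sqrt A$ for every unit $c$. Lemma D.1 gives an encoder with $\mathbb Ez_K=mx$.

Since $\mathbb E[z'_K\mid U,K]=\rho z_K$, the estimator $z'_K/(\rho m)$ is unbiased. Since $\pi(k)\le e^\varepsilon/N$,
$$\mathbb E\|z'_K\|^2\le d+e^\varepsilon\,\mathbb E\big|\|z'_1\|^2-d\big|\le d+e^\varepsilon\sqrt{2d}.$$
The efficiency is at least $\rho^2m^2-o(1)\ge(1-\lambda)\rho^2A-o(1)$.

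**A short seed.** Keep $p$ and $N$, fix a small $\delta>0$, and let $R=\lceil d\ln^2d\rceil$. Draw independent standard Gaussian vectors $z_{j,k}\in\mathbb R^d$, and put
$$\Phi(c)=\frac1R\sum_{j=1}^RH\big((\langle c,z_{j,k}\rangle)_k\big).$$
For a fixed unit $c$, Gaussian concentration gives $\mathbb P(\Phi(c)<\mathbb E\Phi(c)-\delta)\le e^{-R\delta^2/2}$. With probability $1-o(1)$, all candidates have norm at most $(1+\delta)\sqrt d$, and then $\Phi$ is $2\sqrt d$-Lipschitz.

The sphere has a $\delta/(2\sqrt d)$-net of size $e^{O(d\ln d)}$. By a union bound, we can fix candidates that obey the norm bound and satisfy
$$\Phi(c)\ge m':=(1-\lambda/4)\sqrt A-2\delta\qquad\text{for all unit }c.$$
Lemma D.1 gives an unbiased seeded protocol with decoder $z_{j,k}/m'$ and second moment at most $(1+\delta)^2d/m'^2$. Apply Lemma 3.2 and let $\lambda,\delta\to0$. This gives $\mathcal E(\beta)\ge A$ for $\beta>1-\rho^2$, and completes Theorem 4.1.

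**Average length.** Let $\Gamma_0$ and $\Gamma_1$ be the efficiency bounds of these two protocols. With probability $t$, decided by a private coin, use the second, and otherwise use the first. One extra bit announces the choice.

Put $\Gamma=(1-t)\Gamma_0+t\Gamma_1$. The server multiplies the output of protocol $j$ by $\Gamma_j/\Gamma$. The result is unbiased and has second moment at most $(1+o(1))d/\Gamma$. Any $t<\min\{1,\beta/(1-\rho^2)\}$ meets the length constraint when $\xi$ is small enough. Letting $\Gamma_0\to\rho^2A$ and $\Gamma_1\to A$, with $t$ tending to its upper limit, completes Theorem 4.2.

### D.4 Items

**Short messages.** We use the grouping idea of recursive Hadamard response (Chen et al., 2020). Split $[d]$ into $h=\lceil e^\varepsilon/2\rceil$ groups of size at most $\lceil d/h\rceil$.

A user with item $x$ applies $2h$-ary randomized response to the pair consisting of the group of $x$ and the $x$th bit of $U$. The pair is kept with probability $m=(e^\varepsilon-1)/(e^\varepsilon+2h-1)$, and is otherwise replaced by a uniform pair.

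For each $y$ in the reported group, the server's estimate is the reported sign times the $y$th bit of $V$, divided by $\rho m$. Its other coordinates are zero. This estimate is unbiased and has squared norm at most $\lceil d/h\rceil/(\rho m)^2$.

The efficiency is therefore at least $\rho^2hm^2-o(1)$. The inequality $hm^2\ge B/2$ is equivalent to $(\sqrt{2h}-e^{\varepsilon/2})^2\le1$, which holds because $e^\varepsilon\le2h<e^\varepsilon+2$.

**A short seed.** We use pairwise independent hashing, following Feldman and Talwar (2021). Fix a prime $q$ and a set $S\subset\mathbb F_q$ with density $p$ close to $1/(e^\varepsilon+1)$. Label the items by distinct vectors $v_x\in\mathbb F_q^{\,k}$, where $d\le q^k\le qd$.

The seed $J$ is uniform in $\mathbb F_q^{\,k}$. The user sends $K\in\mathbb F_q$ with probability $e^\varepsilon/(qZ)$ if $K-J\cdot v_x\in S$, and with probability $1/(qZ)$ otherwise. Coordinate $y$ of the decoder is
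$$\frac{\mathbf 1\{K-J\cdot v_y\in S\}-p}{\kappa p(1-p)}.$$
For $y=x$, the indicator has mean $p+\kappa p(1-p)$. For $y\ne x$, the variable $K-J\cdot v_y$ is uniform, because $K-J\cdot v_x$ is independent of $J$.

The decoder is thus unbiased, with second moment $(1+o(1))d/(\kappa^2p(1-p))$. Apply Lemma 3.2 and let $p\to1/(e^\varepsilon+1)$. This completes Theorem 5.1.

### D.5 Sets

**Short messages.** Apply the first protocol of D.3 to the unit vector $(x-\bar x)/\varsigma\in\mathcal H$. This gives $\mathcal E(\beta)\ge\rho^2A$.

**A short seed.** Now take $p=s/d$, which is at most $1/2$ for large $d$. Fix $\delta\in(0,1)$ and let $\tau=\delta p/2$. By Hoeffding's inequality and a union bound, there are $t_1,\dots,t_N\in\mathbb Z_d$, with $N=O(\tau^{-2}\ln d)$, such that
$$\Big|\frac1N\sum_k\chi(t_k)\Big|\le\tau\qquad\text{for every nontrivial character }\chi\text{ of }\mathbb Z_d.$$
Let $J$ be uniform in $\mathbb Z_d$, and use the candidates $z_k=e_{J+t_k}-\mathbf 1/d$. We verify the hypothesis of Lemma D.1 for
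$$y=(1-\delta)\kappa(x-\bar x)/d.$$

It suffices to consider $c=\mathbf 1_S$ for $S\subseteq\mathbb Z_d$. Indeed, every $c$ is a constant vector plus a nonnegative combination of indicators of nested sets. Constant vectors contribute zero to both sides. The member of $\mathcal P$ that fills the largest entries first is optimal for all the nested sets at once, so both sides are additive over this decomposition.

Let $u=|S|/d$, and let $\theta$ be the fraction of indices $k$ with $J+t_k\in S$. Put
$$F(\theta)=\min\{(1-p)\theta,\ p(1-\theta)\}.$$
The largest mass that a member of $\mathcal P$ can give to these indices is $\theta+\kappa F(\theta)$. Since $\mathbb E\theta=u$, the right side in Lemma D.1 equals $\kappa\,\mathbb EF(\theta)$. The left side is at most
$$(1-\delta)\kappa(\min\{u,p\}-pu)=(1-\delta)\kappa F(u).$$

It remains to show that $F(u)-\mathbb EF(\theta)\le\delta F(u)$. By Parseval's identity, $\operatorname{Var}\theta\le\tau^2u(1-u)\le\tau^2F(u)/p$. The function $F$ is linear on each side of $p$, with slopes differing by one. Hence
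$$F(u)-\mathbb EF(\theta)\le\mathbb E\big(|\theta-u|-|u-p|\big)_+.$$
If $|u-p|\ge p/2$, this is at most $2\operatorname{Var}\theta/p\le\delta F(u)$. Otherwise $F(u)\ge p/4$, and it is at most $\sqrt{\operatorname{Var}\theta}\le\tau/2\le\delta F(u)$.

Lemma D.1 now shows that $d\,z_K/((1-\delta)\kappa)$ is an unbiased estimator of $x-\bar x$. Its squared norm is at most $d^2/((1-\delta)\kappa)^2$, and $\varsigma^2=dp(1-p)$. By Lemma 3.2, $\mathcal E(\beta)\ge(1-\delta)^2B$ for $\beta>1-\rho^2$. Let $\delta\to0$.

**Exact shared randomness.** Run MMRC with $N$ independent uniform elements of $[d]$ as candidates. By symmetry, the selected element $I$ is uniform on the user's set with some probability $p'$, and is otherwise uniform on its complement. The value $p'$ does not depend on the set. Therefore
$$\frac{dp(1-p)}{p'-p}\,(e_I-\mathbf 1/d)$$
is an unbiased estimator of $x-\bar x$, with efficiency at least $(p'-p)^2/(p(1-p))$.

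As in Lemma D.2, normalization changes the weights by at most $\sqrt{e^\varepsilon/N}$ in expected total mass. Thus $p'-p\ge\kappa p(1-p)-\sqrt{e^\varepsilon/N}$. The term $\kappa p(1-p)$ tends to $\frac12\tanh(\varepsilon/2)$, which is bounded below for $\varepsilon\ge1$. So $N=O(e^\varepsilon/\lambda^2)$ gives efficiency at least $(1-\lambda)B-o(1)$. This completes Theorem 5.2. ∎
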